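# Oracle asymptotics for multivariate density derivative estimators with unconstrained kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unconstrained bandwidth matrix lets a kernel estimator average over any ellipsoid. We ask how much further the smoothing can be freed before the best choice can no longer be matched from the data. To a kernel of arbitrary shape and sign we attach an effective volume, which plays the role of $|\mathbf H|^{1/2}$. Consider the best kernel estimator of the $r$th derivative among those of effective volume at most $v_n\le 1$, for uniformly bounded densities in a Sobolev ball of any order above $r$. Its mean integrated squared error, increased by $n^{-1}\log^3n$, can be matched uniformly with asymptotic constant one if and only if $v_n\log n\log\log n\to0$. Beyond this threshold the least possible factor has exact order $v_n\log(e+1/v_n)\log n$. The threshold does not depend on the dimension, the derivative order or the smoothness. For bounded densities of such smoothness, a single estimator is asymptotically at least as good as the best nonnegative kernel, for all derivative orders at once. It also attains the Watson–Leadbetter bound for a class of densities with oscillating, polynomially decaying characteristic functions. The estimator is defined by an exhaustive search and is not proposed as an algorithm.

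*Keywords:* effective volume, mean integrated squared error, optimal kernel, oracle inequality, unconstrained bandwidth matrices.

## 1 Introduction

The accuracy of a multivariate kernel estimator depends on the shape of the region over which it averages. Chacón, Duong and Wand (2011) compare scalar, diagonal and unconstrained bandwidth matrices for estimating density derivatives, and find that the gain from the largest class grows with the derivative order. Chacón and Duong (2013) then construct data-driven selectors in that class. Yet a bandwidth matrix only deforms one fixed kernel linearly. At the far end of the hierarchy lies the kernel of Watson and Leadbetter (1963), which is best among all kernels for a given density and sample size. Every enlargement of the class helps an oracle who knows the density. The statistical question is where the gain stops being available to someone who has only the sample.

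We show that no restriction on the shape of the kernel is needed. It may change sign, and it may be spread over curves, combs or irregular sets. A small effective volume suffices, and the critical volume is $1/(\log n\log\log n)$. This is far larger than the volume $n^{-d/(d+2r+4)}$ of a classical optimal bandwidth. The result holds for bounded densities with any Sobolev smoothness above the derivative order, up to an additive error $n^{-1}\log^3n$, and it comes with a matching lower bound for all estimators.

In Section 2 we define the effective volume and give an oracle inequality over kernels of arbitrary shape. In Section 3 we prove that its dependence on the volume has the right order and deduce the threshold. Section 4 applies the inequality to the best nonnegative kernel and to the Watson–Leadbetter kernel. Section 5 discusses the limitations.

## 2 Density derivative estimation with unconstrained kernels

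Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$ with characteristic function $\varphi$. We write $\mathsf D^{\otimes r}f$ for the vector of all $d^r$ partial derivatives of order $r$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ for the $L^2$ norm. The error of an estimator $\tilde f$ is
$$\mathrm{MISE}_r(\tilde f)=\mathbb E\|\mathsf D^{\otimes r}\tilde f-\mathsf D^{\otimes r}f\|_2^2 .$$
We absorb the bandwidth into the kernel and write $\mathrm{MISE}_r(K)$ for the error of $n^{-1}\sum_iK(\cdot-X_i)$. Put $\nu(dt)=(2\pi)^{-d}dt$. Our assumptions are the following.

**(A1)** The kernel $K$ is a nonzero real integrable function whose weak partial derivatives of order $r$ are square integrable.

**(A2)** For some $s>0$ and $M\ge1$, $f$ belongs to the class $\mathcal P_r(s,M)$ of densities with $f\le M$ and $\int(1+\|t\|^2)^{r+s}|\varphi|^2d\nu\le M$.

Let $\lambda_K(t)=\int e^{it^Tx}K(x)dx$ be the multiplier of $K$. By Plancherel's identity,
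$$\mathrm{MISE}_r(K)=\int\|t\|^{2r}\ell_n(\lambda_K(t),t)\,\nu(dt),\qquad \ell_n(z,t)=|1-z|^2|\varphi(t)|^2+|z|^2\,\frac{1-|\varphi(t)|^2}{n}.\tag{1}$$
The *effective volume* of $K$ is $v_r(K)=A_r(K)^2/R_r(K)$, where
$$A_r(K)=\int(1+\|x\|)\,\|\mathsf D^{\otimes r}K(x)\|\,dx,\qquad R_r(K)=\|\mathsf D^{\otimes r}K\|_2^2 .$$
Here $R_r(K)/n$ is the usual leading term of the integrated variance. Since $|\lambda_K\varphi|^2\le2|1-\lambda_K|^2|\varphi|^2+2|\varphi|^2$, we have
$$R_r(K)\le 2n\,\mathrm{MISE}_r(K)+2M.\tag{2}$$

Two examples explain the name. If $K$ is supported on a closed subset of the unit ball with Lebesgue measure $v$, then $v_r(K)\le4v$ by the Cauchy–Schwarz inequality. Next let $K_{\mathbf H}=|\mathbf H|^{-1/2}K(\mathbf H^{-1/2}\cdot)$, where $A_r(K)<\infty$ and the eigenvalues of $\mathbf H$ are at most one, the smallest being $h^2$. Then $A_r(K_{\mathbf H})\le h^{-r}A_r(K)$ and
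$$R_r(K_{\mathbf H})\ge|\mathbf H|^{-1/2}h^{-2r}\min_{\|u\|=1}\int(u^Tt)^{2r}|\lambda_K|^2d\nu .$$
Hence $v_r(K_{\mathbf H})\le C_K|\mathbf H|^{1/2}$, however eccentric $\mathbf H$ is.

The cost of not knowing the kernel is governed by the increasing function
$$\Lambda(v)=v\log(e+1/v).$$

**Theorem 1.** *Fix $\varepsilon\in(0,1]$, $\bar r\in\mathbb N$, $s>0$ and $M\ge1$. There are estimators $\tilde f_n$ and constants $C,n_0$, depending only on these numbers and $d$, with the following property. If $n\ge n_0$, $0\le r\le\bar r$, (A1)–(A2) hold and $A_r(K)<\infty$, then*
$$\mathrm{MISE}_r(\tilde f_n)\le(1+\varepsilon)\,\mathrm{MISE}_r(K)+C\,\frac{\log n}{n}\big\{\Lambda(v_r(K))R_r(K)+\log n\big\}.\tag{3}$$
*In particular, if $v_r(K)\le1$, then*
$$\mathrm{MISE}_r(\tilde f_n)\le\big\{1+\varepsilon+C\Lambda(v_r(K))\log n\big\}\,\mathrm{MISE}_r(K)+C\,\frac{\log^2n}{n}.\tag{4}$$

All proofs, and the definition of $\tilde f_n$, are in the Appendix. The main step shows that every kernel is nearly dominated, frequency by frequency, by a multiplier described by a short list of frequencies. Held-out observations then choose among these lists.

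Earlier results with leading constant close to one concern structured families. Stone (1984) treats diagonal bandwidths, and Härdle, Marron and Wand (1990) a scalar bandwidth for univariate derivatives. Varet, Lacour, Massart and Rivoirard (2019) treat a finite set of unconstrained matrices for $r=0$. In each case the kernel is fixed. Rigollet and Tsybakov (2007) aggregate finitely many density estimators. Blockwise shrinkage goes back, for densities, to Efroimovich (1985). Rigollet (2006) uses it to match univariate kernels with monotone multipliers, and Efromovich (1998) obtains sharp estimation of a function and its derivatives simultaneously. These last results are the closest to Theorem 1. They need the multiplier to be nearly constant on blocks fixed in advance, which a kernel of small volume need not satisfy.

Without such structure, the known bounds lose logarithmic factors. Examples are the thresholding inequality of Donoho and Johnstone (1994), the adaptive filters of Juditsky and Nemirovski (2009), and the multivariate density estimator of Ammous, Dedecker and Duval (2023). Inequality (4) interpolates between the factors $1+\varepsilon$ and $\log n$.

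## 3 Asymptotic relative efficiency

Fix $d$, $r$, $s$ and $M$. We measure the efficiency of data-driven estimation, relative to the best kernel of volume at most $v$, by the risk ratio
$$\mathrm{RR}_n(v)=\inf_{\tilde g}\ \sup_{f\in\mathcal P_r(s,M)}\ \frac{\mathbb E\|\tilde g-\mathsf D^{\otimes r}f\|_2^2}{\inf_{K:\,v_r(K)\le v}\mathrm{MISE}_r(K)+n^{-1}\log^3n}.$$
The outer infimum is over all estimators of $\mathsf D^{\otimes r}f$.

**Theorem 2.** *For all $d\ge1$, $r\ge0$, $s>0$ and $M\ge1$ there is $c>0$ such that, for every sequence with $(\log n)^{-2}\le v_n\le1$,*
$$\mathrm{RR}_n(v_n)\ge\{1-o(1)\}\{1+c\,\Lambda(v_n)\log n\}.$$

The kernels in the proof are symmetric Schwartz functions with integral one. The errors there exceed $1/n$ by a power of $n$, so the term $n^{-1}\log^3n$ plays no part in the lower bound.

**Corollary 1.** *For every sequence $v_n\in(0,1]$,*
$$\limsup_{n\to\infty}\mathrm{RR}_n(v_n)\le1\quad\Longleftrightarrow\quad v_n\log n\,\log\log n\to0 .$$
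*If $(\log n)^{-2}\le v_n\le1$, then $\mathrm{RR}_n(v_n)\asymp1+\Lambda(v_n)\log n$.*

The two logarithms have different sources. The factor $\log n$ is the cost of finding an unknown frequency. The factor $\log(1/v)$ arises because an oracle can place its kernel on the set where many such frequencies reinforce one another.

## 4 Application: optimal kernels

The tuning constants can be removed. In Theorem 1 take $\varepsilon=s=1/m$ and $\bar r=M=m$. Let $m=m_n\to\infty$ so slowly that $C$, $n_0$ and the reciprocal of the tolerance $\gamma$ of Section A.1 are eventually at most $\log\log n$. Call the resulting estimator $f_n^*$. It depends on the data alone. Every class $\mathcal P_r(s,M)$ is eventually contained in $\mathcal P_r(1/m_n,m_n)$, so (4) gives the following.

**Corollary 2.** *For all $r\ge0$, $s>0$, $M\ge1$ and $\delta>0$, uniformly over $f\in\mathcal P_r(s,M)$,*
$$\mathrm{MISE}_r(f_n^*)\le\{1+o(1)\}\inf_{K:\,v_r(K)\le(\log n)^{-1-\delta}}\mathrm{MISE}_r(K)+o(n^{-1}\log^3n).$$

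For nonnegative kernels, both the volume restriction and the additive term can be dropped.

**Theorem 3.** *Let $r\ge0$ and assume that (A2) holds. Let $\mathcal K_+$ be the set of all probability densities satisfying (A1). Then*
$$\limsup_{n\to\infty}\frac{\mathrm{MISE}_r(f_n^*)}{\inf_{K\in\mathcal K_+}\mathrm{MISE}_r(K)}\le1 .$$

The denominator includes every kernel considered by Chacón, Duong and Wand (2011), with every bandwidth matrix. Both may be chosen afresh for each $f$, $n$ and $r$. In their setting the optimal matrix has order $n^{-2/(d+2r+4)}$, so no one matrix serves two derivative orders. Here the same estimator is simply differentiated.

Minimizing (1) at each frequency gives the Watson–Leadbetter multiplier and the error
$$\lambda_n^*=\frac{n|\varphi|^2}{1+(n-1)|\varphi|^2},\qquad \mathrm{WL}_{n,r}=\int\|t\|^{2r}\,\frac{|\varphi|^2(1-|\varphi|^2)}{1+(n-1)|\varphi|^2}\,d\nu ,$$
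which no kernel can improve. We attain it under the following condition.

**(A3)** The density $f$ is bounded and, for some $\alpha>d+2r$, as $\|t\|\to\infty$,
$$\varphi(t)=\|t\|^{-\alpha/2}\Big\{\sum_{j=1}^kc_j(t/\|t\|)e^{i\theta_j(t)}+o(1)\Big\}.$$
The $c_j$ are continuous. The $\theta_j$ are real, smooth away from the origin and positively homogeneous of degree one. Moreover, $\liminf_{T\to\infty}T^{\alpha-d}\int_{T\le\|t\|\le2T}|\varphi|^2dt>0$.

**Theorem 4.** *If (A3) holds, then $\limsup_{n\to\infty}\mathrm{MISE}_r(f_n^*)/\mathrm{WL}_{n,r}\le1$.*

By the asymptotics of Bessel functions, (A3) holds with $\alpha=d+1+2\beta$ for every invertible affine image of the density proportional to $(1-\|x\|^2)^\beta$ on the unit ball, provided that $\beta\ge0$ and $\beta>r-1/2$. In these examples $\lambda_n^*$ oscillates with a period that does not grow with $n$. The kernels used in the proof therefore have shrinking volume although their diameter does not shrink.

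## 5 Discussion

Scalar, diagonal and unconstrained bandwidth matrices are the first steps of a much longer hierarchy. Corollary 1 identifies, in terms of effective volume, how far it can be followed at no first-order cost.

The estimator is not itself a kernel estimator, need not be nonnegative, and involves a very large search. For kernels confined to a small ball the multiplier varies slowly, and blockwise shrinkage is the natural practical substitute. We do not know whether Theorem 1 can be achieved in polynomial time. We have determined the order of the risk ratio beyond the threshold, but not its constant. Finally, because of the additive term in (3), we make no claim about the Watson–Leadbetter bound for supersmooth densities such as normal mixtures.

## A Appendix: Proofs

### A.1 Proof of the results in Section 2

In this section constants depend only on $d,\varepsilon,\bar r,s,M$, and $n$ is large. Fix $\gamma\in(0,1/12)$ so that, with $b=1+\gamma$,
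$$b^{4\bar r}\Big(\frac{1+\gamma}{1-\gamma}\Big)^2(1-2\gamma)^{-1}(1-6\gamma)^{-2}\le1+\varepsilon.\tag{5}$$
Let $k_n$ be the least integer with $b^{k_n}\ge n^{1/(2s)}$. Then $k_n\le C\log n$, and (A2) gives
$$\int_{\|t\|\ge b^{k_n}}\|t\|^{2r}|\varphi|^2d\nu\le M/n.\tag{6}$$

#### A.1.1 A dictionary of multipliers

Partition $\mathcal T=\{1\le\|t\|\le b^{k_n+1}\}$ into at most $n^C$ Borel cells of diameter at most $1/n$. In the closure of each cell choose a point of largest norm. Let $\mathcal G$ be the set of these points, and let $\bar t$ be the point chosen for the cell containing $t$.

For a given $r$, let $\mathcal E$ consist of the coordinate vectors of $\mathbb R^{d^r}$ and their negatives. Let $Q_0$ be the probability measure on $\mathbb R^d\times\mathcal E$ with density proportional to $\exp(-\|x\|)$. For $t\in\mathcal T$ put
$$g_t(x,\mathbf e)=\mathbf e^T(t/\|t\|)^{\otimes r}\cos(t^Tx+r\pi/2).$$
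We write $Qg=\int g\,dQ$. Note that $|g_t|\le1$ and $Q_0g_t=0$.

A *word* $w$ of length $N\ge0$ consists of an order $r\le\bar r$, an integer $a\in[1,n]$, points $t_1,\dots,t_N\in\mathcal G$ and signs $\sigma_1,\dots,\sigma_N$. It defines a probability measure and a multiplier on $\mathcal T$ by
$$dQ_w\propto\exp\Big(\frac\gamma a\sum_{i=1}^N\sigma_i\|t_i\|^rg_{t_i}\Big)dQ_0,\qquad \mu_w(t)=\Psi\big(a\|\bar t\|^{-r}Q_wg_{\bar t}\big).$$
Here $\Psi(y)$ is the point of $[0,1]$ nearest to $(y-3\gamma)/(1-6\gamma)$. There are at most $n^{C(N+1)}$ words of length $N$, and $\mu_w=0$ when $N=0$.

The entropy decrement in the next proof is the multiplicative update argument used by Zhang (2002) for covering numbers and by Lee (2017) for Chang's (2002) lemma. We add a rounding step, which makes the error multiplicative, and an ordering of the frequencies, which handles derivatives.

**Lemma 1.** *Let $K$ satisfy (A1) with $A_r(K)\le n^{1/2}$, and put $E=\Lambda(v_r(K))R_r(K)$. There are words $w_1,\dots,w_{k_n}$, of lengths $N_1,\dots,N_{k_n}$, such that:*

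*i) $N_1\le CE$ and, if $r\ge1$, $\sum_kb^{2rk}N_k\le CE$;*

*ii) if $t\in\mathcal T$, $\|t\|\ge b^{k-1}$ and $z\in\mathbb C$ satisfies $|z-\lambda_K(t)|\le\gamma$, then*
$$\ell_n(\mu_{w_k}(t),t)\le(1-6\gamma)^{-2}\ell_n(z,t).$$

*Proof.* Write $L=\mathsf D^{\otimes r}K$, $A=A_r(K)$ and $R=R_r(K)$, so that $E=A^2\log(e+R/A^2)$. Integration by parts gives
$$\lambda_K(t)=i^r\|t\|^{-2r}(t^{\otimes r})^T\int e^{it^Tx}L(x)\,dx.\tag{7}$$
The integral is bounded by $A$ and is $A$-Lipschitz in $t$. Hence $|\lambda_K(t)-\lambda_K(\bar t)|\le CA/n\le\gamma$ on $\mathcal T$.

Let $a_1=\sum_{\mathbf e}\int(\mathbf e^TL)_+dx$ and $a=\lceil d^{r/2}A\rceil$, so that $a_1\le a\le n$. Let $P_1$ have density $p=(\mathbf e^TL(x))_+/a_1$. Put $y=a_1/a$ and $P=yP_1+(1-y)Q_0$. As $\sum_{\mathbf e}(\mathbf e^TL)_+\mathbf e=L$, equation (7) yields
$$\operatorname{Re}\lambda_K(t)=a\|t\|^{-r}Pg_t.\tag{8}$$
By Jensen's inequality, $P_1\log p\le\log P_1p=\log(R/a_1^2)$. The Kullback–Leibler divergence thus satisfies $\mathrm{KL}(P_1,Q_0)\le\log(R/a_1^2)+CA/a_1$. By convexity, and since $a\ge A$,
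$$\mathrm{KL}(P,Q_0)\le y\log\frac{R}{a^2y^2}+C\le C\log(e+R/A^2).\tag{9}$$

Start from $Q=Q_0$ and run stages $k=k_n,k_n-1,\dots,1$, in that order. In stage $k$, look for $t\in\mathcal G$ with $\|t\|\ge b^{k-1}$ and a sign $\sigma$ such that
$$\sigma(Pg_t-Qg_t)>\theta_t,\qquad\text{where }\theta_t=\gamma\|t\|^r/a .$$
If they exist, replace $Q$ by the probability measure $Q'\propto e^{\sigma\theta_tg_t}Q$ and repeat. Otherwise end the stage, and let $w_k$ record all updates made so far. By Hoeffding's lemma, each update satisfies
$$\mathrm{KL}(P,Q')-\mathrm{KL}(P,Q)=-\sigma\theta_tPg_t+\log Qe^{\sigma\theta_tg_t}\le-\theta_t^2/2 .$$
The divergence is nonnegative, so the procedure ends. If stage $j$ has $m_j$ updates, then
$$\sum_jb^{2r(j-1)}m_j\le2\gamma^{-2}a^2\,\mathrm{KL}(P,Q_0).$$
If $A\le\gamma$ there are no updates, because $a|Pg_t|\le A$. Otherwise $a\le CA$, and the right side is at most $CE$ by (9). Since $N_k=\sum_{j\ge k}m_j$, part i) follows, by summing a geometric series when $r\ge1$.

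For ii), let $u=a\|\bar t\|^{-r}Q_{w_k}g_{\bar t}$. We have $\|\bar t\|\ge b^{k-1}$, so the stopping rule and (8) give $|u-\operatorname{Re}\lambda_K(\bar t)|\le\gamma$. Therefore $|u-\operatorname{Re}z|\le3\gamma$. The definition of $\Psi$ now gives
$$0\le\Psi(u)\le\frac{|z|}{1-6\gamma},\qquad 0\le1-\Psi(u)\le\frac{|1-z|}{1-6\gamma},$$
which proves ii). □

#### A.1.2 Selection from a held-out sample

The next lemma is a weighted form of the standard hold-out argument; compare Wegkamp (1999).

**Lemma 2.** *Let $Z_1,\dots,Z_q$ be a sample from a density $f\le M$. Let $\Pi$ be a self-adjoint contraction of $L^2$ with $\|\Pi g\|_\infty\le C_0\|g\|_\infty$. Let $h_0,h_1,\ldots\in L^2$ satisfy $|h_j|\le C_0M$. Give them weights $\Delta_j$ with $\Delta_0=0$ and $\sum_{j\ge1}e^{-\Delta_j}\le\Sigma\le1$. For a suitable $C_1=C_1(\gamma,C_0,M)$, let $\hat\jmath$ minimize*
$$\|h_j\|_2^2-\frac2q\sum_{i=1}^q\Pi h_j(Z_i)+\frac{C_1\Delta_j}{q}.$$
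*Then, with $e_j=\|h_j-\Pi f\|_2^2$, for every $j$,*
$$\mathbb E\,e_{\hat\jmath}\le\frac{1+\gamma}{1-\gamma}\,e_j+\frac{C(\Delta_j+\Sigma)}q .$$

*Proof.* A minimizer exists, because the first two terms are bounded below and only finitely many weights lie below any given level.

Fix $j$. For $l\ne j$, the function $h=\Pi(h_l-h_j)$ is bounded by $2C_0^2M$ and has $\mathbb Eh(Z_1)^2\le2M(e_l+e_j)$. By Bernstein's inequality, with probability at least $1-e^{-x}$,
$$\frac2q\sum_i\{h(Z_i)-\mathbb Eh(Z_i)\}\le\gamma(e_l+e_j)+\frac{C_1x}q .$$
Take $x=\Delta_l+\Delta_j+y$ with $y\ge0$. Whether or not $j=0$, the failure probabilities sum over $l\ne j$ to at most $2\Sigma e^{-y}$.

The unpenalized criterion for $h_l$ has mean $e_l-\|\Pi f\|_2^2$. Off the failure event, the definition of $\hat\jmath$ therefore gives
$$(1-\gamma)e_{\hat\jmath}\le(1+\gamma)e_j+C_1(2\Delta_j+y)/q .$$
Integrating over $y$ finishes the proof. □

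#### A.1.3 The estimator

Choose smooth radial functions $\psi_k\ge0$, $k\ge0$, with $\sum_k\psi_k^2=1$. Let $\psi_0$ be supported in $\|t\|\le b$. For $k\ge1$, let $\psi_k=\psi_1(\cdot/b^{k-1})$ be supported in $b^{k-1}\le\|t\|\le b^{k+1}$. The convolution operator $\Pi_k$ with multiplier $\psi_k$ satisfies the conditions of Lemma 2, with one constant $C_0\ge1$ for all $k$.

Split the sample into parts of sizes $n-2q$, $q$ and $q$, where $q=\lfloor\gamma n\rfloor$. Let $\hat\varphi$ be the empirical characteristic function of the first part. For a bounded, compactly supported multiplier $\mu$, let $F[\mu]$ be the real part of the inverse Fourier transform of $\mu\hat\varphi$, truncated to $[-C_0M,C_0M]$.

In the selections below, the zero function has weight $0$. A candidate built from a word of length $N$ has weight $C_2(N+1)\log n$. Any other candidate has weight $C_2\log n$. We take $C_2$ so large that Lemma 2 applies with $\Sigma=n^{-1}b^{-2\bar r(k_n+1)}$.

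1. Apply Lemma 2 to the second part of the sample, with $\Pi$ the identity, to select a pilot $\check f$. The candidates are $0$ and all $F[\mu_w]$, where $\mu_w$ is extended by $1$ on $\|t\|<1$ and by $0$ beyond $\mathcal T$.
2. For each $0\le k\le k_n$, apply Lemma 2 to the third part, with $\Pi=\Pi_k$, to select $\tilde h_k$. The candidates are $0$, $F[\psi_k]$, the truncation of $\Pi_k\check f$ to $[-C_0M,C_0M]$ and, if $k\ge1$, all $F[\psi_k\mu_w]$.
3. Put $\tilde f_n=\sum_{k\le k_n}\Pi_k\tilde h_k$.

#### A.1.4 Proof of Theorem 1

We prove a slightly stronger statement, which is needed for Theorem 3.

**Lemma 3.** *Inequality (3) remains true when $\mathrm{MISE}_r(K)$ is replaced by $\mathrm{MISE}_r(K')$, for any $K'$ satisfying (A1) and $\sup|\lambda_K-\lambda_{K'}|\le\gamma$.*

*Proof.* Set $\tilde h_k=0$ for $k>k_n$, so that $\tilde f_n-f=\sum_k\Pi_k(\tilde h_k-\Pi_kf)$. At each frequency $t$, apply the Cauchy–Schwarz inequality over those $k$ with $\psi_k(t)\ne0$. This gives
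$$\mathrm{MISE}_r(\tilde f_n)\le\sum_{k\ge0}b^{2r(k+1)}\,\mathbb E\|\tilde h_k-\Pi_kf\|_2^2.\tag{10}$$
For $k\ge1$ we have $b^{2r(k+1)}\le b^{4r}\|t\|^{2r}$ on the support of $\psi_k$. By (6), the terms with $k>k_n$ contribute at most $C/n$. To the other terms we apply Lemma 2, conditionally on the earlier parts of the sample. The terms involving $\Sigma$ contribute at most $C/n$ in all.

If $A_r(K)>n^{1/2}$, comparison with the zero candidate bounds (10) by a constant. This suffices, since then $E\ge A_r(K)^2>n$. Otherwise take the words of Lemma 1.

Suppose first that $r\ge1$. Taking real parts and truncating do not increase the distance to $\Pi_kf$. Thus, for $1\le k\le k_n$,
$$\mathbb E\|F[\psi_k\mu_{w_k}]-\Pi_kf\|_2^2\le\int\psi_k^2\,\ell_{n-2q}(\mu_{w_k},t)\,d\nu\le\frac{\int\psi_k^2\,\ell_n(\lambda_{K'},t)\,d\nu}{(1-2\gamma)(1-6\gamma)^2}.$$
When $N_k=0$ this function is the zero candidate, so in every case its weight can be taken to be at most $2C_2N_k\log n$. By Lemma 1 i), the weights contribute at most $CE\,n^{-1}\log n$ to (10). For $k=0$, comparison with $F[\psi_0]$ costs at most $Cn^{-1}\log n$. Summing and using (1) and (5) proves the claim.

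Suppose now that $r=0$. Compare the pilot with $F[\mu_{w_1}]$. The frequencies outside $\mathcal T$ contribute at most $C/n$, so Lemmas 1 and 2 give
$$\mathbb E\|\check f-f\|_2^2\le\frac{1+\gamma}{1-\gamma}\cdot\frac{\mathrm{MISE}_0(K')}{(1-2\gamma)(1-6\gamma)^2}+\frac{C(E+1)\log n}n .$$
Compare each $\tilde h_k$ with the truncation of $\Pi_k\check f$. We have $\sum_k\|\Pi_k(\check f-f)\|_2^2=\|\check f-f\|_2^2$, and the weights add at most $C(k_n+1)n^{-1}\log n$. The claim follows from (5). □

Taking $K'=K$ gives (3), and (4) follows from (2). □

### A.2 Proof of the results in Section 3

We hide many frequencies in the density, each too weak to be found. The oracle's kernel is concentrated where the sum of the corresponding cosines is large. Level sets of this kind were used by Green (2003), following Ruzsa, to show that Chang's lemma is sharp.

Let $J=\lfloor n^{1/(10r+10s+4)}\rfloor$. Let $\xi_1,\dots,\xi_J$ be independent, with $\xi_j$ uniform on the set $I_j$ of integers in $((j-1)J^2,jJ^2]$. Put
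$$G(y)=(2/J)^{1/2}\sum_{j=1}^J\cos(\xi_jy).$$
We write $\langle\cdot\rangle$ for the average over $y\in[0,2\pi]$, and $Z$ for a standard normal variable.

#### A.2.1 A normal approximation

**Lemma 4.** *Suppose that $|F|$, $|F'|$ and the Lipschitz constant of $F'$ are at most $D$. Then, for each $j$,*
$$\mathbb E\big|\langle F(G)\cos(\xi_j\cdot)\rangle-(2J)^{-1/2}\langle F'(G)\rangle\big|^2\le CD^2J^{-2}.\tag{11}$$
*For every $D$-Lipschitz function $h$,*
$$\mathbb E|\langle h(G)\rangle-\mathbb Eh(Z)|^2\le CD^2J^{-1}.\tag{12}$$

*Proof.* Let $G_j$ be $G$ with its $j$th term removed. Taylor's formula gives
$$\langle F(G)\cos(\xi_j\cdot)\rangle=\langle F(G_j)\cos(\xi_j\cdot)\rangle+(2J)^{-1/2}\langle F'(G_j)\{1+\cos(2\xi_j\cdot)\}\rangle+O(D/J).$$
The variable $\xi_j$ is independent of $G_j$ and uniform on $J^2$ integers. By Bessel's inequality, $\langle F(G_j)\cos(\xi_j\cdot)\rangle$ and $\langle F'(G_j)\cos(2\xi_j\cdot)\rangle$ have mean square at most $D^2J^{-2}$. Also $|F'(G_j)-F'(G)|\le CDJ^{-1/2}$. This proves (11).

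Multiplying by $(2/J)^{1/2}$ and summing over $j$ gives
$$\mathbb E|\langle GF(G)-F'(G)\rangle|^2\le CD^2/J .$$
Stein's equation $F'(x)-xF(x)=h(x)-\mathbb Eh(Z)$ has a solution with $|F|,|F'|,|F''|\le2D$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). This proves (12). □

#### A.2.2 Proof of Theorem 2

*The densities.* Fix a Schwartz density $f_0\le1/2$ whose characteristic function is supported in $\|t\|\le1/4$ and for which the integral in (A2) is at most $1/2$. A sufficiently wide dilation of any band-limited Schwartz density will do. Put $\Omega=2J^5$, $a^2=(\log J)/(2n)$ and
$$f_{\boldsymbol\xi}(x)=f_0(x)\Big[1+a\sum_{j=1}^J\cos\{(\Omega+\xi_j)x_1\}\Big].$$
We have $aJ\to0$ and $a^2J\Omega^{2(r+s)}\to0$. Hence $f_{\boldsymbol\xi}$ is a density in $\mathcal P_r(s,M)$ for large $n$.

The functions $\mathbf g_\xi=a\,\mathsf D^{\otimes r}[f_0\cos\{(\Omega+\xi)x_1\}]$, $1\le\xi\le J^3$, have spectra disjoint from one another and from that of $f_0$. Uniformly in $\xi$,
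$$\|\mathbf g_\xi\|_2^2=\{1+o(1)\}B/J,\qquad\text{where } B=\tfrac12Ja^2\Omega^{2r}\|f_0\|_2^2 .$$

*The error of an arbitrary estimator.* Given $\tilde g$, project it onto the span of $\{\mathbf g_\xi:\xi\in I_j\}$ and then onto the convex hull of this set. Call the result $\tilde g_j$. Then
$$\|\tilde g-\mathsf D^{\otimes r}f_{\boldsymbol\xi}\|_2^2\ge S:=\sum_j\|\tilde g_j-\mathbf g_{\xi_j}\|_2^2,\qquad S\le CB .$$
Condition on all $\xi_l$ with $l\ne j$, and let $\pi_\xi$ be the posterior probability that $\xi_j=\xi$. By orthogonality, the posterior expected loss of $\tilde g_j$ is at least
$$\sum_\xi\pi_\xi(1-\pi_\xi)\|\mathbf g_\xi\|_2^2\ge\{1-o(1)\}(B/J)(1-\max_\xi\pi_\xi).$$
Let $p_\xi$ be the joint density of the sample when $\xi_j=\xi$. Let $p_*$ be the joint density when the $j$th cosine is deleted. The one-observation density underlying $p_*$ is at least $f_0/2$, so $\int p_\xi^2/p_*\le(1+2a^2)^n\le J$. Hence
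$$\mathbb E\max_\xi\pi_\xi=J^{-2}\int\max_\xi p_\xi\le J^{-2}\Big(\sum_\xi\int\frac{p_\xi^2}{p_*}\Big)^{1/2}\le J^{-1/2}.$$
It follows that $\mathbb ES\ge\{1-o(1)\}B$. Since $S\le CB$, any set $\Xi_n$ of probability tending to one contains a value of $\boldsymbol\xi$ at which
$$\mathbb E\|\tilde g-\mathsf D^{\otimes r}f_{\boldsymbol\xi}\|_2^2\ge\{1-o(1)\}B.\tag{13}$$
The $o(1)$ term does not depend on $\tilde g$.

*The oracle's kernel.* Let $p=c_1v_n$, where the constant $c_1\le\mathbb P(Z>1)$ is fixed below. Define $\tau\ge1$ by $\mathbb P(Z>\tau)=p$, so that $\tau^2\asymp\log(1/p)$. Let $F(x)=F_0(\tau(x-\tau))$, where $F_0$ is smooth and nondecreasing, vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Normal tail bounds give
$$\mathbb EF(Z)\asymp\mathbb EF(Z)^2\asymp p,\qquad \beta:=\mathbb EF'(Z)=\mathbb E\{ZF(Z)\}\asymp\tau p,$$
with constants that do not depend on $c_1$. Both $\tau$ and $1/p$ are bounded by powers of $\log n$.

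Put $W=(2J)^{1/2}F(G)/\beta$. This function is even and nonnegative, with Fourier coefficients $\hat W(\xi)=\langle W\cos(\xi\cdot)\rangle$. Apply (11) to $F$, and (12) to $F$, $F^2$ and $F'$. By Markov's inequality, on a set $\Xi_n$ of probability tending to one,
$$\langle W\rangle\le\frac{CJ^{1/2}}\tau,\qquad\langle W^2\rangle\asymp\frac J{\tau^2p},\qquad\frac1J\sum_j\{\hat W(\xi_j)-1\}^2\le CJ^{-1/2}.\tag{14}$$
Let $U$ be the Fejér mean with $\hat U(\xi)=(1-2|\xi|/\Omega)_+\hat W(\xi)$. Then $U\ge0$ and $\langle U\rangle=\langle W\rangle$. Moreover,
$$\langle(U-W)^2\rangle\le4\Omega^{-2}\langle W'^2\rangle\le C\tau^2\beta^{-2}J^{-3}\to0 .$$
So (14) also holds for $U$.

The trigonometric polynomial $V(y)=2\cos(\Omega y)U(y)$ has its spectrum in $\Omega/2<|\xi|<3\Omega/2$. It satisfies $\hat V(\pm(\Omega+\xi_j))=\hat U(\xi_j)$ and $\langle V^2\rangle=2\langle U^2\rangle$.

Fix an even real Schwartz function $\chi$ with $\lambda_\chi=1$ on $\|t\|\le1/4$ and $\lambda_\chi=0$ on $\|t\|\ge1/2$. For $(\log n)^{-2}\le\theta\le1$, let
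$$K(x)=\chi(x)\{1+\theta V(x_1)\}.$$
Its multiplier is a sum of disjointly supported translates of $\lambda_\chi$. Plancherel's identity gives
$$R_r(K)\asymp\theta^2\Omega^{2r}J/(\tau^2p).$$
Leibniz's rule, the rapid decay of $\chi$ and its derivatives, and Bernstein's inequality $\langle|V^{(l)}|\rangle\le(2\Omega)^l\langle|V|\rangle$ give
$$A_r(K)\le C\theta\Omega^rJ^{1/2}/\tau .$$
In both bounds the contribution of $\chi$ alone is negligible. Thus $v_r(K)\le Cp$, and we fix $c_1$ so that $v_r(K)\le v_n$.

*The oracle's error.* The multiplier $\lambda_K$ equals one on the spectrum of $f_0$ and $\theta\hat U(\xi_j)$ on that of $\mathbf g_{\xi_j}$. By (14), the integrated squared bias at $f_{\boldsymbol\xi}$ is at most
$$\{1+o(1)\}B\,(1-\theta+CJ^{-1/4})^2 .$$
The integrated variance is at most $R_r(K)/n\le\theta^2B/z$, where $z=c\Lambda(v_n)\log n$ for a small constant $c>0$.

Choose $\theta=z/(1+z)$. Then both $\theta$ and $1-\theta$ exceed $(\log n)^{-2}$ for large $n$. Uniformly on $\Xi_n$ we obtain
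$$\mathrm{MISE}_r(K)\le\{1+o(1)\}\frac B{1+z}.$$
Finally, $n^{-1}\log^3n=o(B/(1+z))$. Together with (13), this proves the theorem. □

#### A.2.3 Proof of Corollary 1

By (4), for each $\varepsilon$ and all large $n$,
$$\mathrm{RR}_n(v_n)\le1+\varepsilon+C_\varepsilon\Lambda(v_n)\log n .$$
With Theorem 2 this gives the order statement.

The function $\Lambda$ is increasing, and $\Lambda\{c/(\log n\log\log n)\}\log n\to c$ for every $c>0$. So $v_n\log n\log\log n\to0$ implies $\Lambda(v_n)\log n\to0$, and hence $\limsup\mathrm{RR}_n(v_n)\le1$. Otherwise $v_n\ge c/(\log n\log\log n)$ along a subsequence, and Theorem 2 keeps $\mathrm{RR}_n(v_n)$ above a constant greater than one along it. □

### A.3 Proof of the results in Section 4

Constants may now depend on $f$ and $r$. Fix a smooth radial function $0\le\zeta\le1$ that equals one on the unit ball and vanishes outside the ball of radius two.

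#### A.3.1 Proof of Theorem 3

By (1), the normal kernel with bandwidth matrix $h^2\mathbf I_d$, $h\le1$, has error at most $C(h^{2\min(s,2)}+n^{-1}h^{-d-2r})$. We may therefore restrict the infimum to those $K'\in\mathcal K_+$ with $\mathrm{MISE}_r(K')\le n^{-\delta}$, for some $\delta>0$. All the bounds below are uniform over such $K'$. Put
$$\eta=\int\min(1,\|x\|^2)K'(x)\,dx .$$

Choose $t_0>0$ with $|\varphi|\ge1/2$ on $\|t\|\le t_0$. For all $x$,
$$\int_{\|t\|\le t_0}\|t\|^{2r}(1-\cos t^Tx)\,dt\ge c\min(1,\|x\|^2).$$
Integrating against $K'$ and using the Cauchy–Schwarz inequality gives $\mathrm{MISE}_r(K')\ge c\eta^2$. In particular, $\eta\le Cn^{-\delta/2}$.

Next, $1-\operatorname{Re}\lambda_{K'}(t)\le2\eta\max(1,\|t\|^2)$, so $|\lambda_{K'}|\ge1/2$ on $\|t\|\le(4\eta)^{-1/2}$. Together with (2), for large $n$ this gives
$$c\,\eta^{-(d+2r)/2}\le R_r(K')\le4n\,\mathrm{MISE}_r(K').\tag{15}$$
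Combining the two lower bounds yields $\mathrm{MISE}_r(K')\ge cn^{-4/(d+2r+4)}$.

Let $\rho=\eta^{1/4}$ and $K=K'\zeta(\cdot/\rho)$. Markov's inequality gives $\sup|\lambda_K-\lambda_{K'}|\le\eta^{1/2}$, which is eventually below the tolerance $\gamma$ of $f_n^*$. The support of $K$ gives $v_r(K)\le C\rho^d$. Young's inequality in the Fourier domain gives
$$R_r(K)\le C\{R_r(K')+\rho^{-2r}R_0(K')\}.$$
Splitting the frequencies at $\|t\|=1/\rho$ shows that $R_0(K')\le C\rho^{-d}+\rho^{2r}R_r(K')$. By (15), it follows that $R_r(K)\le CR_r(K')\le Cn\,\mathrm{MISE}_r(K')$.

Now apply Lemma 3. Since $\rho$ is bounded by a negative power of $n$, both remainder terms are $o(\mathrm{MISE}_r(K'))$. □

#### A.3.2 Proof of Theorem 4

Condition (A3) implies (A2) for small $s$ and large $M$. Put $T=n^{1/\alpha}$ and $y=t/T$. On $1\le\|y\|\le2$ we have $n|\varphi|^2\le C$. The last condition in (A3) therefore gives $\mathrm{WL}_{n,r}\ge cT^{d+2r}/n$.

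For $y\ne0$ and $\vartheta\in(\mathbb R/2\pi\mathbb Z)^k$ define
$$\Phi(y,\vartheta)=\Big|\sum_jc_j(y/\|y\|)e^{i\vartheta_j}\Big|^2,\qquad\Gamma=\frac{\Phi}{\Phi+\|y\|^\alpha}.$$
Write $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$ and fix $\kappa\in(0,1/2)$. Uniformly on the annulus $\kappa\le\|y\|\le2/\kappa$ we have $\lambda_n^*(t)=\Gamma(y,\boldsymbol\theta(t))+o(1)$ and
$$\ell_n(z,t)-\ell_n(\lambda_n^*(t),t)\le C_\kappa n^{-1}|z-\lambda_n^*(t)|^2 .$$

By the Stone–Weierstrass theorem, $\Gamma$ can be approximated uniformly over this annulus by a function $\Gamma_1$ that is a polynomial in $y$ and a trigonometric polynomial in $\vartheta$. Put
$$\mu(t)=\zeta(y/\kappa)+\{\zeta(\kappa y)-\zeta(y/\kappa)\}\,\Gamma_1(y,\boldsymbol\theta(t)).$$
Let $K$ be the real part of the inverse Fourier transform of $\mu$. Taking the real part does not increase the error.

At each frequency, $\mu$ is a convex combination of $1$, $\Gamma_1$ and $0$, and $\ell_n$ is convex in its first argument. For a close enough approximation $\Gamma_1$ and large $n$, it follows that
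$$\mathrm{MISE}_r(K)\le\mathrm{WL}_{n,r}+C(\kappa^{d+2r}+\kappa^{\alpha-d-2r})\,T^{d+2r}/n,\tag{16}$$
with $C$ independent of $\kappa$.

It remains to bound the volume. Let $a\in C_c^\infty(\mathbb R^d\setminus\{0\})$, and let $\theta$ be real, smooth away from the origin and positively homogeneous of degree one. Then the inverse transform $H$ of $a(t/T)e^{i\theta(t)}$ satisfies
$$\int(1+\|x\|)|H(x)|\,dx\le CT^{(d-1)/2}.\tag{17}$$
This follows from the decomposition of Seeger, Sogge and Stein (1991). Split the multiplier smoothly among $O(T^{(d-1)/2})$ cones of aperture $T^{-1/2}$. In the cone with axis $u$, rescale by $T$ along $u$ and by $T^{1/2}$ across it. By homogeneity, $\theta(t)-t^T\mathsf D\theta(u)$ then has derivatives of every order bounded uniformly in $T$. Each piece of $H$ is therefore a rapidly decreasing bump centred at $\mathsf D\theta(u)$, and contributes $O(1)$ to (17).

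Each entry of $T^{-r}t^{\otimes r}\mu(t)$ is a fixed smooth compactly supported function of $t/T$ plus finitely many terms of this form. Hence
$$A_r(K)^2\le C_\kappa T^{d+2r-1},\qquad R_r(K)\le C_\kappa T^{d+2r}.$$
The quantity $\Lambda(A^2/R)R=A^2\log(e+R/A^2)$ increases in both $A$ and $R$. So the remainder in (3), for $f_n^*$, is at most $C_\kappa T^{d+2r-1}n^{-1}\log^3n=o(\mathrm{WL}_{n,r})$. Combine this with (16), let $n\to\infty$, and then let $\kappa\to0$. □
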